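# Finite-Sample Inference without Imputation in Two-Sided Market Experiments and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests for marketplace experiments obtain finite-sample validity by imputing missing outcomes. This discards data for the total effect and is impossible for the direct effect. We show that imputation is unnecessary. Suppose that units are assigned independently, with probabilities in $[\pi,1-\pi]$, and that each outcome depends on at most $d$ known units. We add one observable term to the multiway cluster-robust variance. The resulting Wald test, with the normal critical value, has level $\alpha$ under any hypothesis that sets a linear contrast to zero outcome by outcome. This holds at every sample size and for arbitrary real outcomes, however many outcomes each unit affects. Under regularity conditions, the test has the local power of the test that knows the true variance. With heterogeneous effects, a companion interval covers the aggregate effect once a bounded number of units is set aside, and we characterize that number. The added term carries a constant that depends only on $(\alpha,d,\pi)$, which we do not evaluate numerically.

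## 1 Introduction

Online platforms often run experiments whose outcomes belong to several participants at once. A purchase involves a buyer and a seller, a delivery also involves a courier, and a loan links two households. Each assignment then affects many outcomes. Multiple randomization designs (Johari et al., 2022; Bajari et al., 2023; Masoero et al., 2026) randomize the sides of such a market separately, which makes spillover, total and direct effects estimable.

Liu, Shaikh and Toulis (2025), henceforth LST, construct finite-sample tests for these designs. They condition on focal pairs whose missing outcomes can be imputed under the null. This leaves three difficulties. Their total-effect test keeps only diagonal blocks of the outcome matrix, and it loses substantial power in their simulations. The null of no direct effect imputes nothing, so it is not covered. Finally, the conditioning is tailored to the buyer–seller array, and LST leave more complex interference as an open direction.

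In this paper we address all three with one procedure. We assume independent assignment, with probabilities in $[\pi,1-\pi]$, and that each outcome depends on at most $d$ known units. Let $\hat\tau$ be the Horvitz–Thompson estimator and $V$ its multiway cluster-robust variance. We reject when
$$|\hat\tau|>z_{1-\alpha/2}\sqrt{V_++K\hat M\hat R},$$
where $\hat M$ is a spectral norm of the observed data and $\hat R$ is a Euclidean norm. Theorem 3.1 shows that a single constant $K=K(\alpha,d,\pi)$ gives level $\alpha$ whenever the contrast of interest vanishes for each outcome. It needs no outcome bound, moment condition, degree restriction or nondegeneracy condition. Under the regularity conditions of Theorem 3.2, the added term has no asymptotic cost in power. The test extends to the completely randomized design of LST, with $K$ depending on the treated fractions.

We then turn to weak null hypotheses. For unrestricted outcomes, no bounded interval can cover the aggregate effect, because a large effect may go unobserved. Theorem 4.1 shows that this obstruction is confined to a bounded number of units. A companion interval always covers the aggregate effect outside such a set. In a two-sided market assigned by fair coins, ten participants suffice at the 95% level, and nine do not.

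The technical difficulty is that the error in a normal approximation depends on unobserved potential outcomes. We show that, outside a bounded set of units, the features responsible for this error appear in the data often enough to pay for it. The constant given by this argument is very large, so our contribution is theoretical.

This paper contributes to the literature on finite-sample inference under interference. Conditional randomization tests (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022) and the unconditional test of Zhong (2024) all require imputable outcomes. The permutation tests of Guo et al. (2026) require exchangeable errors. Masoero et al. (2026), Sudijono et al. (2026) and Tian et al. (2026) treat general contrasts in two-sided designs, with asymptotic guarantees under conditions on the potential outcomes. Such guarantees can fail when a few units dominate (Chen et al., 2026) or when the limit is not Gaussian (Menzel, 2021).

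Nonasymptotic intervals based on concentration inequalities need a known outcome bound (Sandoval et al., 2026; Freidling, 2026). The aim of combining finite-sample validity with asymptotic efficiency follows Romano and Wolf (2000), who study bounded independent observations. Efron (1969) replaces bounds by symmetry. Caughey et al. (2023) make finite-sample statements about all but a given number of units, for quantiles of individual effects without interference. Sources for the proof techniques are given in the Appendix.

Section 2 fixes notation, Section 3 develops the test, and Section 4 treats weak nulls. Section 5 returns to the design of LST, and Section 6 concludes.

## 2 Setup and Notation

There are $n$ units, indexed by $u$, and finitely many outcomes, indexed by $e$. Potential outcomes are fixed real numbers, and we call their collection the *table*. Fix $\alpha\in(0,1)$ and write $z=\Phi^{-1}(1-\alpha/2)$.

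**Assumption 2.1 (Independent assignment).** The assignments $W_u\in\{0,1\}$ are independent, with known probabilities $p_u=P(W_u=1)\in[\pi,1-\pi]$, where $\pi>0$.

**Assumption 2.2 (Interference of order $d$).** For each $e$ there is a known nonempty set $N_e$ of at most $d$ units such that the observed outcome is $Y_e=Y_e(W_{N_e})$.

A unit may belong to any number of the sets $N_e$. Given known weights $c_e(a)$ for $a\in\{0,1\}^{N_e}$, define the effects
$$\tau_e=\sum_a c_e(a)Y_e(a),\qquad \tau=\sum_e\tau_e .$$
When $W_{N_e}=a$, the *score* of outcome $e$ is $X_e=c_e(a)Y_e/P(W_{N_e}=a)$. Thus $EX_e=\tau_e$, and $\hat\tau=\sum_eX_e$ is unbiased for $\tau$. Any function of $W_{N_e}$ can arise as a score, by taking $c_e(a)=P(W_{N_e}=a)$.

**Hypothesis 2.1 (Outcome-level null).** $H_0$: $\tau_e=0$ for all $e$.

**Example 2.1 (Two-sided market).** The units are $I$ buyers and $J$ sellers, and $d=2$. Pair $(i,j)$ has potential outcomes $Y_{ij}(a,b)$, where $a$ is the buyer's assignment and $b$ is the seller's. Take $\tau_{ij}=(IJ)^{-1}\sum_{a,b}c_{ab}Y_{ij}(a,b)$. Then $H_0$ includes the following hypotheses, each imposed on all pairs.

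| Effect | Null hypothesis |
|---|---|
| Buyer spillover | $Y_{ij}(1,0)=Y_{ij}(0,0)$ |
| Seller spillover | $Y_{ij}(0,1)=Y_{ij}(0,0)$ |
| Total | $Y_{ij}(1,1)=Y_{ij}(0,0)$ |
| Direct | $Y_{ij}(1,1)-Y_{ij}(1,0)-Y_{ij}(0,1)+Y_{ij}(0,0)=0$ |

LST test the first three. The fourth allows both spillovers to vary freely across pairs.

**Example 2.2 (Other structures).** Assumption 2.2 covers markets with $d$ sides and any fixed pattern of missing outcomes. It covers links within one population, as in the micro-lending application of LST. It also covers network experiments in which an outcome depends on the unit's own assignment and on at most $d-1$ others.

## 3 Main Method

### 3.1 A limit on conditional randomization tests

A conditional randomization test that breaks ties at random rejects with probability exactly $\alpha$ under the null. For the direct effect, this property rules out any power.

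**Proposition 3.1.** *In Example 2.1, under any design, suppose that a possibly randomized test rejects with probability exactly $\alpha$ for every table with no direct effect. Then it rejects with probability $\alpha$ for every table.*

We therefore seek a test whose null rejection probability is at most $\alpha$, and close to $\alpha$ for regular tables.

### 3.2 Testing outcome-level hypotheses

For a nonempty set $S$ of units, let $r_S=\sum_{e:N_e\supseteq S}X_e$. Define
$$V^{\rm mw}=\sum_S(-1)^{|S|-1}r_S^2,\qquad V^{\rm sum}=\sum_u r_{\{u\}}^2,\qquad \hat R^2=\sum_Sr_S^2 .$$
Write $e\sim e'$ if $N_e\cap N_{e'}\neq\emptyset$. By inclusion–exclusion, $V^{\rm mw}=\sum_{e\sim e'}X_eX_{e'}$. This is the multiway cluster-robust variance of Cameron et al. (2011), with the null imposed.

Under interference, a Wald test can fail even when every unit's observed contribution is small.

**Example 3.1.** Index buyers and sellers by $0,\dots,N$, and code their assignments by independent fair signs $\epsilon_i$ and $\eta_j$. For $i,j\ge1$, let
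$$X_{0j}=\epsilon_0/N,\qquad X_{i0}=\eta_0/N,\qquad X_{00}=-(\epsilon_0+\eta_0)/2,\qquad X_{ij}=0 .$$
These scores come from a table with no direct effect. With probability $1/2$ we have $\epsilon_0=\eta_0$. Then $|\hat\tau|=1$, while $V^{\rm sum}=2/N$, $V^{\rm mw}=-1$, and $|r_{\{u\}}|\le1/N$ for all $u$.

The correction must therefore examine sets of units. A *flattening* of an array with $m\ge2$ indices is a matrix obtained by dividing the index positions into two nonempty groups, one for rows and one for columns. Let $\|A\|_{\rm fl}$ be the largest operator norm of a flattening of $A$. For $m=1$, let it be the largest absolute entry.

**Definition 3.1 (Observed leverage).** Let $\hat T^{(m)}$ have entry $r_{\{u_1,\dots,u_m\}}$ at each tuple of distinct units, and zero elsewhere. The observed leverage is
$$\hat M=\max_{1\le m\le d}\|\hat T^{(m)}\|_{\rm fl}.$$

In a two-sided market, $\hat M$ is the maximum of the absolute row sums, the absolute column sums and the top singular value of the matrix $(X_{ij})$.

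**Procedure 3.1 (Test of $H_0$).**

1. Compute $\hat\tau$, $V^{\rm mw}$, $\hat R$ and $\hat M$.
2. Reject if $|\hat\tau|>z\,(V^{\rm mw}_++K\hat M\hat R)^{1/2}$, where $x_+=\max(x,0)$.

**Theorem 3.1 (Finite-sample validity).** *There is a finite constant $K(\alpha,d,\pi)$ with the following property. Under Assumptions 2.1 and 2.2, if $K\ge K(\alpha,d,\pi)$, then Procedure 3.1 rejects with probability at most $\alpha$ for every $n$, every collection of sets $N_e$ and weights $c_e$, and every table satisfying $H_0$.*

**Remark 3.1 (The constant cannot tend to zero).** Let $d=1$ and let the scores be $n$ independent fair signs. The critical value is then at most $z\sqrt n+zK/2$. For even $n$ and positive even $x$, Esseen's (1945) lattice expansion gives
$$P(|\hat\tau|\ge x)=2\{1-\Phi((x-1)/\sqrt n)\}+o(n^{-1/2}),$$
uniformly in $x$. Suppose $K<2/z$, and fix a nondegenerate closed interval inside $(zK/2,1)$. For infinitely many even $n$, some even $x$ has $x-z\sqrt n$ in this interval. For all large such $n$, the rejection probability exceeds $\alpha$.

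### 3.3 Power considerations

Let $\sigma^2=\operatorname{Var}\hat\tau$ and $R^2=E\hat R^2$. For $\mathbf a\in\{0,1\}^m$, let $T^{\mathbf a}$ have entry $E[r_{\{u_1,\dots,u_m\}}\mid W_{\mathbf u}=\mathbf a]$ at each tuple $\mathbf u$ of distinct units, and zero elsewhere. The population leverage is
$$M=\max_{1\le m\le d}M_m,\qquad M_m=\max_{\mathbf a\in\{0,1\}^m}\|T^{\mathbf a}\|_{\rm fl}.$$

**Theorem 3.2 (No asymptotic loss).** *Consider a sequence of experiments satisfying Assumptions 2.1 and 2.2, with $d,\pi,K$ fixed and $\sigma>0$. Suppose that*
$$MR^3/\sigma^4\to0\qquad\text{and}\qquad\sum_{e\sim e'}\tau_e\tau_{e'}=o(\sigma^2).\tag{1}$$
*Then $(V_+^{\rm mw}+K\hat M\hat R)/\sigma^2\to1$ in probability, and $(\hat\tau-\tau)/\sigma\Rightarrow N(0,1)$. If also $\tau/\sigma\to h$, the power of Procedure 3.1 tends to $\Phi(h-z)+\Phi(-h-z)$. This is the limiting power of the infeasible test that rejects when $|\hat\tau|>z\sigma$.*

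**Remark 3.2 (Sufficient conditions).** Suppose that $\sum_{e:u\in N_e}\max|X_e|=O(1/n)$ uniformly in $u$. This holds for averages of bounded outcomes in bounded-degree networks, and in complete $d$-sided markets with sides of comparable size. Every flattening of every $T^{\mathbf a}$ then has absolute row and column sums $O(1/n)$. Hence $M=O(1/n)$, and also $R^2=O(1/n)$. Condition (1) follows if $\liminf n\sigma^2>0$ and $\max_u\sum_{e:u\in N_e}|\tau_e|=o(1/n)$. Section 5 treats a degenerate case, in which the variance is of smaller order.

**Remark 3.3 (A fully specified version).** Take $K=\log n$. By Theorem 3.1, the test has level at most $\alpha$ for all null tables once $n$ exceeds a threshold that depends only on $(\alpha,d,\pi)$. The proof of Theorem 3.2 applies when $K^2MR^3/\sigma^4\to0$, so its conclusion persists in the setting of Remark 3.2.

## 4 Inference for Weak Null Hypotheses

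We now leave the effects $\tau_e$ unrestricted. The estimator $V^{\rm mw}$ can then be biased downward (see Tian et al., 2026). In contrast, $EV^{\rm sum}\ge\sigma^2$ always holds, by the Efron–Stein inequality. Park and Wager (2026) develop variance estimators of this type. We use the interval
$$\mathcal I=\hat\tau\pm z\,(V^{\rm sum}+K\hat M\hat R)^{1/2}.$$
For a set $H$ of units, let $\tau_{-H}=\sum_{e:N_e\cap H=\emptyset}\tau_e$. In a two-sided market, this is the average effect after the effects on pairs involving $H$ are set to zero.

**Definition 4.1.** An *exposure* is a pair $(e,a)$ with $c_e(a)\ne0$. It *occurs* if $W_{N_e}=a$. A set of units *covers* a family of exposures if it meets $N_e$ for every member $(e,a)$. For $\beta\in(0,1)$, let $k(\beta)$ be the least $k$ such that every family with $P(\text{no member occurs})>\beta$ has a cover of size at most $k$.

The number $k(\beta)$ depends on the design but not on the table. Let $q\ge\pi^d$ be the smallest probability of an exposure. Exposures on disjoint sets are independent, and the units in a maximal disjoint subfamily form a cover. Hence
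$$k(\beta)\le d\max\{j:(1-q)^j>\beta\}\le d\pi^{-d}\log(1/\beta).\tag{2}$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\beta\in(0,\alpha)$. There are constants $K(\alpha,\beta,d,\pi)<\infty$ and $\kappa_0(\alpha,d,\pi)>0$ such that the following hold for $K\ge K(\alpha,\beta,d,\pi)$.*

1. *For every table there is a nonrandom set $H$ with $|H|\le k(\beta)$ and $P(\tau_{-H}\in\mathcal I)\ge1-\alpha$.*
2. *If $MR\le\kappa_0\sigma^2$, then $P(\tau\in\mathcal I)\ge1-\alpha$.*
3. *No procedure that always returns a bounded interval has the property in part 1 with $|H|<k(\alpha)$.*

The set $H$ depends on the table and is not needed to compute $\mathcal I$. Part 3 is an argument in the style of Bahadur and Savage (1956).

**Remark 4.1 (Two-sided markets).** In a bipartite graph, a smallest vertex cover and a largest matching have the same size, by König's theorem. The factor $d$ in (2) can therefore be dropped in Example 2.1. With fair coins, $q=1/4$, and $(3/4)^{11}<0.043<0.05<(3/4)^{10}$. Thus $k(0.043)=k(0.05)=10$ for every nonzero contrast whenever $\min(I,J)\ge10$.

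**Remark 4.2 (Sharp and weak nulls together).** Consider the test that rejects when $0\notin\mathcal I$. By part 1, it has level $\alpha$ under $H_0$ for every table. By part 2, it has level $\alpha$ under the weak null $\tau=0$ whenever $MR\le\kappa_0\sigma^2$. This includes the average total effect, for which LST (Appendix C.2) find that their variance correction is generally insufficient.

## 5 Application to Completely Randomized Markets

Suppose now that exactly $I_1$ buyers and $J_1$ sellers are treated, by independent complete randomizations. Put $I_0=I-I_1$ and $J_0=J-J_1$, and assume that all four counts are positive. Under the local interference assumption of LST, each pair has the four potential outcomes of Example 2.1. For a pair observed in cell $(a,b)$, take $X_{ij}=c_{ab}Y_{ij}/(I_aJ_b)$. Then $\hat\tau$ is the usual contrast of cell means.

Write $I_1/I=g_1/g$ in lowest terms. After the experiment, divide the buyers uniformly at random into groups of size $g$, each with $g_1$ treated members. Do the same for sellers. Given the groups, their assignment patterns are independent and uniform. Sandoval et al. (2026) use a similar representation.

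When half of a side is treated, each group is one fair coin. In general, a group has $L=\binom{g}{g_1}$ patterns. Represent its pattern by the position of the first head among independent coins with head probabilities $1/L,1/(L-1),\dots,1/2$, with the last pattern standing for no head. Coins after the first head are drawn afresh.

Given the groups, $X_{ij}$ is a function of the coins of two groups, and its mean is $\tau_{ij}$. Applying Theorem 3.1 conditionally, with the coins as units, gives the following.

**Corollary 5.1.** *Under two-sided complete randomization and local interference, this version of Procedure 3.1 has level $\alpha$ for each hypothesis in Example 2.1 and for arbitrary outcomes. The required $K$ depends only on $\alpha$ and the two treated fractions.*

**Example 5.1 (The linear model).** Let $Y_{ij}(a,b)=\mu_{ab}+\epsilon_{ij}$ with independent $N(0,s^2)$ errors, which is the Gaussian case of LST's Example 2.3. Treat half of each side, and let $\min(I,J)\to\infty$. Put $\sigma_0^2=4s^2\sum c_{ab}^2/(IJ)$ and let $\tau=h\sigma_0$. Probabilities here include the errors.

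The score totals of the $2\times2$ blocks are independent $N(4\tau/(IJ),4\sigma_0^2/(IJ))$ variables. For the matrix of these totals, the sums of squared row totals, column totals and entries are each $\sigma_0^2(1+o_p(1))$. The standard bounds for Gaussian maxima and Gaussian matrices give
$$\hat M/\sigma_0=O_p\big(\sqrt{\log I/I}+\sqrt{\log J/J}\big).$$
The critical value is therefore $z\sigma_0(1+o_p(1))$. For all four effects, the procedure is asymptotically equivalent to the uniformly most powerful unbiased test in the Gaussian model with known variance.

## 6 Conclusion

With independent assignment and interference of bounded order, finite-sample validity does not require a null that imputes outcomes. It is enough that each score has mean zero. One observable correction then makes the Wald test valid for all tables, at no first-order cost for regular ones. The main open problem is to find the smallest valid constant, for which Remark 3.1 gives the lower bound $2/z$. Interference through market-clearing prices, which has unbounded order, is also not covered.

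## Appendix A. Proof of Main Results

Sections A.2 and A.3 adapt known techniques. Flattening norms appear in Haagerup and Pisier (1993) and De and Servedio (2014). The normal approximation follows the discrete Malliavin–Stein and second-order Poincaré methods (Chatterjee, 2009; Nourdin et al., 2010; Eichelsbacher et al., 2023), with a concentration inequality in the manner of Chen and Shao (2007). Sections A.4–A.6 contain the passage from population quantities to observed ones. The removal of a few influential units there is in the spirit of the regularity lemma of Diakonikolas et al. (2014).

### A.1 Notation and basic facts

All polynomials below have degree bounded in terms of $d$. Constants $C$ depend only on $(\alpha,d,\pi)$, and in Section A.6 also on $\beta$. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|g\|_p=(E|g|^p)^{1/p}$. An array is *off-diagonal* if it vanishes whenever two indices coincide. Three properties follow directly from the definition of $\|\cdot\|_{\rm fl}$.

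- **(N1)** $\|A\|_{\rm fl}\le|A|$.
- **(N2)** Fixing one or more indices leaves a slice of Euclidean norm at most $\|A\|_{\rm fl}$.
- **(N3)** Multiplying the entries by a function of one index, with values in $[-1,1]$, does not increase $\|A\|_{\rm fl}$.

Put $s_u=\sqrt{p_u(1-p_u)}$ and $\xi_u=(W_u-p_u)/s_u$. For a tuple $\mathbf v$, the symbols $\xi_{\mathbf v}$ and $s_{\mathbf v}$ denote products over its entries. Define
$$\partial_uF=s_u(F|_{W_u=1}-F|_{W_u=0}).$$
Then $F=E_uF+\xi_u\partial_uF$, where $E_u$ averages over $W_u$. The adjoint is $\partial_u^*F=\xi_uE_uF$. The operator $\mathcal L=\sum_u\partial_u^*\partial_u$ multiplies the degree-$t$ part of a multilinear polynomial by $t$.

For $F$ of degree at most $\ell$, and for an off-diagonal array $B$ with $t$ indices, orthogonality gives
$$\operatorname{Var}F\le E|\nabla F|^2\le\ell\operatorname{Var}F,\qquad E\Big(\sum_{\mathbf v} B_{\mathbf v}\xi_{\mathbf v}\Big)^2\le t!\,|B|^2.\tag{3}$$
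We also use hypercontractivity: for each fixed $p\ge2$, a polynomial of bounded degree satisfies
$$\|g\|_p\le C\|g\|_2\tag{4}$$
(O'Donnell, 2014, Chapter 10). Minkowski's inequality extends (4) to vectors of polynomials.

For a tuple $\mathbf u$ of $m$ distinct units, let $r^{\mathbf a}_{\mathbf u}$ be $r_{\{u_1,\dots,u_m\}}$ with $W_{\mathbf u}$ set to $\mathbf a$. Let it be zero if $\mathbf u$ has repeated entries, and $\hat\tau$ if $m=0$. Scores that do not involve $v$ cancel in $\partial_v$, so
$$\partial_vr^{\mathbf a}_{\mathbf u}=s_v(r^{\mathbf a1}_{\mathbf uv}-r^{\mathbf a0}_{\mathbf uv}).$$
Iterating and taking expectations identifies the coefficients of $r^{\mathbf a}_{\mathbf u}$:
$$r^{\mathbf a}_{\mathbf u}=\sum_{t=0}^{d-m}\sum_{\mathbf v\in[n]^t}A^{\mathbf a,t}_{\mathbf{uv}}\xi_{\mathbf v},\qquad A^{\mathbf a,t}_{\mathbf{uv}}=\frac{s_{\mathbf v}}{t!}\sum_{\mathbf b\in\{0,1\}^t}(-1)^{t-\sum_i b_i}\,T^{\mathbf{ab}}_{\mathbf{uv}}.\tag{5}$$
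These arrays are off-diagonal and symmetric in $\mathbf v$. Since $s_v\le1/2$, (N3) gives $\|A^{\mathbf a,t}\|_{\rm fl}\le M_{m+t}$ for $m+t\ge1$. By (N2) and (3),
$$\sum_{S\ni u}Er_S^2\le CM^2\quad\text{for every }u.\tag{6}$$
Next, $\partial_u\hat\tau=\partial_ur_{\{u\}}$, and scores on disjoint sets are independent. Therefore
$$\sigma^2\le EV^{\rm sum}\le R^2,\qquad EV^{\rm mw}=\sigma^2+\sum_{e\sim e'}\tau_e\tau_{e'}.\tag{7}$$

Call $F=\sum_{t=1}^d\sum_{\mathbf v}A^t_{\mathbf v}\xi_{\mathbf v}$ *$\kappa$-spread* if its coefficient arrays are symmetric and off-diagonal, with $\|A^t\|_{\rm fl}\le\kappa$. In that case $\|\partial_uF\|_2\le C\kappa$ by (N2). By (5), $\hat\tau-\tau$ is $M$-spread.

### A.2 Variance bounds

Call a matrix $G$ of polynomials *$\kappa$-bounded* if $|Ef^\top Gg|\le C\kappa\|f\|_2\|g\|_2$ for all vectors $f,g$ of polynomials, where $C$ may depend on their degrees. Taking $f=Gg$ gives $\|Gg\|_2\le C\kappa\|g\|_2$, and similarly for $G^\top$.

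**Lemma A.1.** *Let $A$ be off-diagonal with at most $d$ indices and $\|A\|_{\rm fl}\le\kappa$. Let $G_{\mathbf i\mathbf j}=\sum_{\mathbf v}A_{\mathbf{ijv}}\xi_{\mathbf v}$, where $\mathbf i$ and $\mathbf j$ are nonempty tuples. Then $G$ is $\kappa$-bounded.*

*Proof.* Let $\gamma_v=E\xi_v^3$, which is bounded in terms of $\pi$. Since $\xi_v^2=1+\gamma_v\xi_v$, multiplication by $\xi_v$ equals $\partial_v^*+\partial_v+\gamma_v\partial_v^*\partial_v$. Operators for distinct units commute. So $Ef^\top Gg$ is a sum, over divisions of the positions of $\mathbf v$ into three groups $\mathbf x,\mathbf y,\mathbf w$, of
$$\sum_{\mathbf w}\gamma_{\mathbf w}\,E\sum_{\mathbf i,\mathbf x,\mathbf j,\mathbf y}A_{\mathbf{ijv}}\,(\partial_{\mathbf w}\partial_{\mathbf x}f_{\mathbf i})(\partial_{\mathbf w}\partial_{\mathbf y}g_{\mathbf j}).$$
For fixed $\mathbf w$, the matrix with rows $(\mathbf i,\mathbf x)$ and columns $(\mathbf j,\mathbf y)$ has operator norm at most $\kappa$. Cauchy–Schwarz and repeated use of (3) bound the display by $C\kappa\|f\|_2\|g\|_2$. ∎

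**Lemma A.2.**

*(a) If $F$ is $\kappa$-spread, then $\operatorname{Var}(|\nabla F|^2)\le C\kappa^2\operatorname{Var}F$.*

*(b) Each of $V^{\rm mw}$, $V^{\rm sum}$ and $\hat R^2$ has standard deviation at most $CMR$.*

*(c) $E\hat M^4\le CM^2R^2$.*

*Proof.* Let $g$ be a vector of polynomials whose Jacobian $G=(\partial_vg_i)$ is $\kappa$-bounded. We have
$$\partial_v|g|^2=2(G^\top g)_v+(\gamma_v-2\xi_v)|\partial_vg|^2 .$$
Applying $G$ to a coordinate vector gives $\|\partial_vg\|_2\le C\kappa$. Hence (3) and (4) yield
$$\operatorname{Var}(|g|^2)\le C\|G^\top g\|_2^2+C\sum_v\|\partial_vg\|_2^4\le C\kappa^2\|g\|_2^2.\tag{8}$$

(a) Take $g=\nabla F$. Its Jacobian is $\kappa$-bounded by Lemma A.1.

(b) Take $g=\hat T^{(m)}$, viewed as a vector, so that $g_{\mathbf u}=\sum_{\mathbf a}1\{W_{\mathbf u}=\mathbf a\}r^{\mathbf a}_{\mathbf u}$. Its Jacobian is
$$\partial_vg_{\mathbf u}=\sum_{\mathbf a}1\{W_{\mathbf u}=\mathbf a\}\partial_vr^{\mathbf a}_{\mathbf u}+\sum_{i=1}^m1\{v=u_i\}\partial_vg_{\mathbf u}.$$
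Each matrix in the first sum is $M$-bounded by (5) and Lemma A.1, after the indicator is absorbed into the test vector. For the $i$th matrix $G_i$ of the second sum, (4) and (6) give
$$\|G_if\|_2^2=\sum_vE\Big[f_v^2\sum_{\mathbf u:u_i=v}(\partial_vg_{\mathbf u})^2\Big]\le CM^2\|f\|_2^2 .$$
So (8) applies with $\kappa=M$. The three statistics are linear combinations of the $|\hat T^{(m)}|^2$, which proves (b).

(c) For $m=1$, (4) and (6) give $\sum_uEr_{\{u\}}^4\le CM^2R^2$. For $m\ge2$, let $G$ be a flattening of $\hat T^{(m)}$, with rows $g_i$. The indicator $1\{W_{\mathbf u}=\mathbf a\}$ factors between rows and columns, so $G$ is $M$-bounded by (5) and Lemma A.1. Thus
$$E\|G\|_{\rm op}^4\le E|GG^\top|^2=\sum_i\|Gg_i\|_2^2\le CM^2R^2.\qquad∎$$

### A.3 Normal approximation

**Lemma A.3.** *Let $F$ be $\kappa$-spread with variance 1.*

*(a) If $\delta\ge\kappa$ and $Z,U$ are polynomials with $\|U\|_2\le\delta$, then for every $x$,*
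$$E[Z^2\,1\{|F-x|\le|U|\}]\le C\delta\|Z\|_2^2 .$$

*(b) $\sup_x|P(F\le x)-\Phi(x)|\le C\kappa$.*

*Proof.* Let $F^u$ denote $F$ with $W_u$ flipped, so that $|F^u-F|=|\partial_uF|/s_u$.

**Step 1: Part (a) for $U=\delta$.** Let $\psi(y)$ be $y-x$ clipped to $[-2\delta,2\delta]$. The product $\partial_uF\,\partial_u\psi(F)$ is always nonnegative. When $|F-x|\le\delta$, it is at least
$$\min\{(\partial_uF)^2,\,s_u\delta|\partial_uF|\}\ge\frac1C\cdot\frac{(\partial_uF)^2}{1+(\partial_uF/\delta)^2}.$$
Put $\Lambda=\sum_u(\partial_uF)^2\{1+(\partial_uF/\delta)^2\}$. By Cauchy–Schwarz,
$$|\nabla F|^4\,1\{|F-x|\le\delta\}\le C\Lambda\,\langle\nabla F,\nabla\psi(F)\rangle.\tag{9}$$
Since $\|\partial_uF\|_2\le C\delta$, (3) and (4) give $\|\Lambda\|_4\le C$. So the polynomial $Q=Z^2\Lambda$ satisfies $\|Q\|_2\le C\|Z\|_2^2$. The product rule $\partial_u(Q\psi(F))=Q\,\partial_u\psi(F)+\psi(F^u)\partial_uQ$ gives
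$$E[Q\langle\nabla F,\nabla\psi(F)\rangle]=E[(\mathcal LF)Q\psi(F)]-\sum_uE[\psi(F^u)\,\partial_uF\,\partial_uQ]\le C\delta\|Q\|_2 .$$
With (9), this proves the required bound on the event $|\nabla F|^2\ge1/2$.

Because $E|\nabla F|^2\ge1$, Lemma A.2(a) shows that the complement has probability at most $C\kappa^2$. By Cauchy–Schwarz and (4), it contributes at most $C\kappa\|Z\|_2^2$.

**Step 2: General $U$.** We have
$$1\{|F-x|\le|U|\}\le1\{|F-x|\le\delta\}+\sum_{j\ge0}4^{-j}(U/\delta)^2\,1\{|F-x|\le2^{j+1}\delta\}.$$
Apply Step 1 to each term, using $\|ZU/\delta\|_2\le C\|Z\|_2$, and sum.

**Step 3: Part (b).** Let $f$ be the bounded solution of Stein's equation $f'(y)-yf(y)=1\{y\le x\}-\Phi(x)$. It satisfies $|f|\le1$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.3). Consequently,
$$|f'(y')-f'(y)|\le(1+|y|)|y'-y|+1\{|y-x|\le|y'-y|\}.$$
Put $\tilde F=\mathcal L^{-1}F$, which is $\kappa$-spread. Then $E[Ff(F)]=E\langle\nabla\tilde F,\nabla f(F)\rangle$. Also, $\partial_uf(F)$ equals $\partial_uF$ times the average of $f'$ between $F$ and $F^u$. Hence $|P(F\le x)-\Phi(x)|$ is at most
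$$E|1-\langle\nabla\tilde F,\nabla F\rangle|+\sum_uE\Big[|\partial_u\tilde F\,\partial_uF|\Big((1+|F|)\frac{|\partial_uF|}{s_u}+1\Big\{|F-x|\le\frac{|\partial_uF|}{s_u}\Big\}\Big)\Big].$$
The inner product has mean 1. Its variance is at most $C\kappa^2$, by Lemma A.2(a) applied to $F\pm\tilde F$. By (4) and part (a), the $u$th summand is at most $C\kappa(\|\partial_u\tilde F\|_2^2+\|\partial_uF\|_2^2)$. Summing with (3) proves (b). ∎

### A.4 Population leverage appears in the data

**Lemma A.4.** *For each $\varepsilon\in(0,1)$ there is $\rho_\varepsilon>0$, depending only on $(\varepsilon,d,\pi)$, with the following property. If $M>0$, there are an exposure and a polynomial $Z$ of degree at most $d$ such that $EZ^2\le\varepsilon$, and $\hat M\ge\rho_\varepsilon M$ whenever the exposure occurs and $|Z|\le1$.*

*Proof.* **Step 1: Choosing a slice.** Fix $\theta\in(0,1)$. Choose $m$ to maximize $\theta^{-(d+1)m}M_m$, and let $T=T^{\mathbf a}$ attain $M_m$. Put $\nu_0=M_m$. For $1\le j\le m$, let $\nu_j$ be the largest Euclidean norm of a slice of $T$ with $j$ indices fixed. Choose $j\in\{0,\dots,m\}$ to maximize $\theta^{-j}\nu_j$, and write $\nu=\nu_j$. Then $\nu\ge\theta^dM_m$, and
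$$\nu\ge\theta^{d(d+2)}M,\qquad\nu_{j'}\le\theta\nu\quad(j'>j),\qquad M_{m'}\le\theta\nu\quad(m'>m).\tag{10}$$

If $j\ge1$, reorder the positions so that the maximizing slice fixes the first $j$ indices at $\mathbf x$, and put $B_{\mathbf y}=T_{\mathbf{xy}}/\nu$.

If $j=0$, then $m\ge2$, because $\nu_1=\nu_0$ when $m=1$. In this case let $\mathbf x$ be empty, and let $B$ be the outer product of the top singular vectors of a maximizing flattening.

In both cases $|B|=1$ and $\sum_{\mathbf y}B_{\mathbf y}T_{\mathbf{xy}}=\nu$.

**Step 2: An observable estimate of $\nu$.** Define
$$\omega_{\mathbf y}=\prod_{i=1}^{m-j}\frac{1\{W_{y_i}=a_{j+i}\}}{P(W_{y_i}=a_{j+i})},\qquad Q=\sum_{\mathbf y}B_{\mathbf y}\,\omega_{\mathbf y}\,r^{\mathbf a}_{\mathbf{xy}}.$$
On the event $W_{\mathbf x}=(a_1,\dots,a_j)$, we have $Q=\sum_{\mathbf y}B_{\mathbf y}\omega_{\mathbf y}\hat T^{(m)}_{\mathbf{xy}}$, and hence
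$$|Q|\le\pi^{-d}\hat M.\tag{11}$$
For $j\ge1$ this follows from (N2). For $j=0$ it holds because $(B_{\mathbf y}\omega_{\mathbf y})$ is still an outer product.

Since some $T_{\mathbf{xy}}$ is nonzero, some score that involves all units of $\mathbf x$ is nonzero at an assignment in this event. So there is an exposure whose occurrence implies the event.

**Step 3: Concentration.** Each factor of $\omega_{\mathbf y}$ has the form $1+b_i(y_i)\xi_{y_i}$ with $|b_i|\le C$. Expand the product and insert (5). This gives one term for each subset $D$ of the positions of $\mathbf y$ and each $t\ge0$. The term with $D=\emptyset$ and $t=0$ equals $\nu$. By (3), every other term has second moment at most
$$C\sum_{\mathbf y_D}\sum_{\mathbf v}\Big(\sum_{\mathbf y_{D^c}}B_{\mathbf y}A^{\mathbf a,t}_{\mathbf{xyv}}\Big)^2\le C\theta^2\nu^2\sum_{\mathbf y}B_{\mathbf y}^2 .$$
For $t=0$, the inequality uses Cauchy–Schwarz and $\nu_{j+|D|}\le\theta\nu$. For $t\ge1$, it uses the flattening with columns $\mathbf v$, whose norm is at most $M_{m+t}\le\theta\nu$.

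Thus $Z=2(Q-\nu)/\nu$ has degree at most $d$ and satisfies $EZ^2\le C\theta^2$. Choose $\theta$ so that this is at most $\varepsilon$. If $|Z|\le1$, then $Q\ge\nu/2$, and (10) and (11) give the claim. ∎

### A.5 Coverage for regular tables

Let $V$ be either $V^{\rm mw}$ or $V^{\rm sum}$, and write $w_K=z(V_++K\hat M\hat R)^{1/2}$.

**Lemma A.5.** *There are $\kappa_0>0$ and $K_0<\infty$, depending only on $(\alpha,d,\pi)$, such that $P(|\hat\tau-\tau|>w_{K_0})\le\alpha$ whenever $EV\ge\sigma^2$ and $MR\le\kappa_0\sigma^2$.*

*Proof.* The case $\sigma=0$ is trivial. Otherwise, rescale so that $\sigma=1$, and put $\kappa=MR>0$. By (7), $R\ge1$, so $F=\hat\tau-\tau$ is $\kappa$-spread. By Lemma A.2(b), $U=V-EV$ satisfies $\|U\|_2\le C\kappa$.

**Step 1: The approximation costs $O(\kappa)$.** Since $EV\ge1$, we have $w_K\ge z(1-|U|)$. Lemma A.3(a), applied at $x=\pm z$, gives $P(w_K<|F|\le z)\le C\kappa$. With Lemma A.3(b), we obtain
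$$P(|F|>w_K)\le\alpha+C_1\kappa-P(z<F\le w_K),\tag{12}$$
where $C_1$ does not depend on $K$.

**Step 2: A window above $z$.** Take $\varepsilon\in(0,1)$ and $\lambda\ge1$, to be fixed below. Put $\delta=\lambda\kappa$, and assume $\kappa\le1/\lambda$. Take the exposure and the polynomial $Z$ from Lemma A.4. Let $\mathcal A$ be the event that the exposure occurs, and let $\mathcal B=\{z<F\le z+\delta\}$.

Given $\mathcal A$, the variable $F$ has the law of a polynomial $F_0$ obtained by fixing at most $d$ assignments. Fixing $W_u$ replaces $\xi_u$ by a bounded constant in $F=E_uF+\xi_u\partial_uF$. By (N1)–(N3), $F_0-EF_0$ is therefore $C\kappa$-spread, and $\|F_0-F\|_2\le C\kappa$. In particular, $F_0$ has mean $O(\kappa)$ and standard deviation $1+O(\kappa)$. For small $\kappa$, Lemma A.3(b) gives
$$P(\mathcal A\cap\mathcal B)\ge\rho\delta-C\kappa,\qquad\rho=\pi^d\,\Phi'(z+1).$$

**Step 3: The added term recovers the cost.** Consider the three events
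$$|Z|>1,\qquad|U|>\delta,\qquad|\hat R^2/R^2-1|>1/2 .$$
Apply Lemma A.3(a) with a window of constant width, taking the polynomial weight in turn to be $Z$, $U/\delta$ and $2(\hat R^2/R^2-1)$. The three events then meet $\mathcal B$ with probabilities at most $C\delta\varepsilon$, $C\delta\lambda^{-2}$ and $C\delta\kappa^2$.

On the rest of $\mathcal A\cap\mathcal B$, we have $\hat M\hat R\ge\rho_\varepsilon\kappa/2$ and $V\ge1-\delta$. With $K_0=2\lambda(1+1/z)^2/\rho_\varepsilon$, it follows that
$$V+K_0\hat M\hat R\ge1-\delta+\delta(1+1/z)^2\ge(1+\delta/z)^2 .$$
So $F\le w_{K_0}$ there, and
$$P(z<F\le w_{K_0})\ge\lambda\kappa\{\rho-C(\varepsilon+1/\lambda)\}.$$
Here $C$ does not depend on $\varepsilon$ or $\lambda$. Choose $\varepsilon$ small and $\lambda$ large, so that the right side is at least $C_1\kappa$. Then choose $\kappa_0\le1/\lambda$ small enough for Step 2. The lemma follows from (12). ∎

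### A.6 Coverage for arbitrary tables

For a set $H$ of units, the *reduced experiment* keeps only the outcomes with $N_e\cap H=\emptyset$. We mark its quantities with primes, so that $\tau'=\tau_{-H}$.

**Proposition A.6.** *Fix $\beta\in(0,\alpha)$. Suppose that $EV'\ge\sigma'^2$ in every reduced experiment. Then there is a nonrandom $H$ with $|H|\le k(\beta)$ such that $P(|\hat\tau-\tau_{-H}|>w_K)\le\alpha$ for all $K\ge K(\alpha,\beta,d,\pi)$.*

*Proof.* Write $k=k(\beta)$. By (2), constants may depend on $k$. Put
$$\eta=(\alpha-\beta)/2,\qquad N=(k+1)d^k,\qquad\varepsilon=\eta/(2N).$$
Let $m_*$ be the smallest number with $P(\hat M\le m_*)\ge\beta+\eta$. Then $P(\hat M<m_*)\le\beta+\eta$.

**Step 1: Choosing $H$.** Call an exposure *concealed* if
$$P(\text{it occurs and }\hat M\le m_*)\le\varepsilon .$$
We claim that some set $H$ of at most $k$ units covers all concealed exposures.

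Suppose not. Build a tree of sets of units, rooted at the empty set. At each node $H'$, select a concealed exposure that $H'$ does not meet. If $|H'|<k$, create one child for each unit of that exposure, by adding the unit to $H'$. At most $N$ exposures are selected.

No set of size at most $k$ covers the selected exposures. Indeed, starting at the root, such a set would always contain a child of the current node. It would therefore equal a leaf, and it would miss the exposure selected there.

On the other hand, with probability at least $\beta+\eta-N\varepsilon>\beta$, no selected exposure occurs. This contradicts the definition of $k(\beta)$ and proves the claim. Fix such an $H$.

**Step 2: Removing $H$ changes the statistics little.** Removing one unit $h$ replaces $\hat\tau$ by $\hat\tau-r_{\{h\}}$, and $r_S$ by $r_S-r_{S\cup\{h\}}$. By (N1)–(N3), the leverage at most doubles. By (N2), the vector $(r_S)$ moves by at most $\sqrt{2d}\,\hat M$. Also $\hat M\le\sqrt{d!}\,\hat R$. Iterating at most $k$ times gives, for every assignment,
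$$|\hat\tau'-\hat\tau|\le C\hat M,\qquad\hat M'\le C\hat M,\qquad\hat R'\le C\hat R,\qquad|V'-V|\le C\hat M\hat R.\tag{13}$$

**Step 3: The case $M'R'\le\kappa_0\sigma'^2$.** Lemma A.5 gives $P(|\hat\tau'-\tau'|>w'_{K_0})\le\alpha$. Since $|V'|\le\hat R'^2$, we have $w'_{K_0}\le C\hat R$. Together with (13), this yields
$$(w'_{K_0}+|\hat\tau'-\hat\tau|)^2\le z^2V_++C\hat M\hat R .$$
The right side is at most $w_K^2$ for large enough $K$, which settles this case.

**Step 4: The case $M'R'>\kappa_0\sigma'^2$.** Here $M'>0$. Apply Lemma A.4 to the reduced experiment, with the $\varepsilon$ chosen above. The resulting exposure does not meet $H$, so it is not concealed. Since $P(|Z|>1)\le\varepsilon$, there is an assignment at which the exposure occurs, $|Z|\le1$ and $\hat M\le m_*$. At that assignment, $\rho_\varepsilon M'\le\hat M'\le C\hat M\le Cm_*$. We obtain the deterministic bound
$$M'\le Cm_* .$$

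By Chebyshev's inequality and Lemma A.2(b), outside an event of probability at most $\eta$,
$$|\hat\tau'-\tau'|^2\le C\sigma'^2\le CM'R'\qquad\text{and}\qquad R'^2\le\hat R'^2+CM'R' .$$
The second inequality implies $R'\le\hat R'+CM'$.

If in addition $\hat M\ge m_*$, then $M'\le C\hat M$, and so $R'\le C\hat R$. Using (13) once more, we get $|\hat\tau-\tau'|^2\le C\hat M\hat R\le w_K^2$ for large enough $K$. The failure probability is therefore at most $\eta+P(\hat M<m_*)\le\beta+2\eta=\alpha$. ∎

### A.7 Proofs of the theorems

**Proof of Theorem 3.1.** Under $H_0$, every reduced experiment has $\tau'=0$. By (7), its multiway variance estimator has mean $\sigma'^2$. Apply Proposition A.6 with $V=V^{\rm mw}$ and $\beta=\alpha/2$. ∎

**Proof of Theorem 3.2.** Since $R\ge\sigma$, we have $M/\sigma\le MR/\sigma^2\le MR^3/\sigma^4\to0$. Lemma A.3(b) gives asymptotic normality. Lemma A.2(b), (7) and (1) give $V^{\rm mw}/\sigma^2\to1$ in probability. Lemma A.2(c) gives $\hat M\hat R=O_p(M^{1/2}R^{3/2})=o_p(\sigma^2)$. The power formula follows from Slutsky's theorem. ∎

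**Proof of Theorem 4.1.** By (7), $V^{\rm sum}$ satisfies the variance condition in every reduced experiment. Part 1 is then Proposition A.6, and part 2 is Lemma A.5.

For part 3, we may assume $k(\alpha)\ge1$. Take a family of exposures that has no cover of size less than $k(\alpha)$, and such that no member occurs with probability greater than $\alpha$. For $b>0$, set $Y_e(a)=b/c_e(a)$ for its members, and set all other potential outcomes to zero. Every $H$ with $|H|<k(\alpha)$ has $\tau_{-H}\ge b$.

When no member occurs, all observed outcomes are zero. On this event the upper endpoint of the interval is finite, with a law that does not depend on $b$. For large $b$, the interval thus lies below every such $\tau_{-H}$ with probability greater than $\alpha$. ∎

**Proof of Proposition 3.1.** Order the pairs. We show by induction on $l$ that the rejection probability is $\alpha$ whenever all pairs after the first $l$ satisfy the null. The case $l=0$ is the hypothesis.

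For the inductive step, fix all potential outcomes except those of pair $l$. Only one of its four values $y_{ab}$ is observed. So the rejection probability has the form $\alpha+\sum_{a,b}g_{ab}(y_{ab})$, where each $g_{ab}$ is bounded and $g_{ab}(0)=0$. By the inductive hypothesis, the sum vanishes whenever $y_{11}+y_{00}=y_{10}+y_{01}$.

Taking $y_{00}=0$ gives $g_{11}(x+x')+g_{10}(x)+g_{01}(x')=0$ for all $x,x'$. Thus $g_{10}=g_{01}=-g_{11}$, and $g_{11}$ is additive. A bounded additive function is zero. Taking $y_{00}=y_{10}$ and $y_{11}=y_{01}=0$ then gives $g_{00}=0$. This completes the induction. ∎
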